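# How much social power can an influencer secure? Sharp guarantees for symmetric networks and for democratic networks with weak feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external influencer joins a Friedkin–Johnsen (FJ) network by linking to $K$ agents. Greedy selection is known to secure a fraction $1-1/e$ of her optimal social power. This paper finds sharp guarantees for two classes of networks.

The first class consists of democratic networks, in which all agents have equal social power before she arrives. If her optimal share is $c$, a randomized algorithm secures $(1-\beta)\Gamma(c)-\varepsilon$ in expectation. Here $\beta$ is the largest return probability of the associated random walk, and $\Gamma$ is an explicit convex curve with slope $1-1/e$ at $0$ and $(e+1)/(e-1)$ at $1$. The running time is polynomial in the input size, $1/\varepsilon$ and the inverse of the smallest stubbornness. By the Unique Games Theorem, exceeding $\Gamma(c)$ by a constant is NP-hard for every $c\in(0,1)$, already for $\beta$ near zero and link weight near one.

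The second class has symmetric weights and homogeneous stubbornness. There, $t$ greedy links secure a fraction $\sin^2(\min\{\sqrt{t/K},\pi/2\})$ of the value of the best $K$ links, and this curve is asymptotically sharp. The worst-case ratio of greedy selection is therefore $\sin^2 1\approx0.708$, and $\lceil\pi^2K/4\rceil$ greedy links always match the best $K$.

## 1 Introduction

Social power measures how much an agent's initial opinion contributes to the final opinions of a group [2,3]. Wang, Xing, Yi, Cao and Johansson [1] asked how a fully stubborn outsider should place $K$ links to maximize this quantity in the FJ model. They identified her social power with an absorbing probability and proved that it is monotone and submodular. The greedy guarantee $1-1/e$ then follows from [4]. The same argument is used for opinion maximization [5] and for placing absorbing states in Markov chains [6,7].

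This argument uses nothing about the network beyond submodularity. It promises only $63\%$ of the power when $99\%$ is available, and it never promises to reach the optimum, however many extra links are allowed. For the related problem of minimizing hitting times, the guarantee in [8] needs logarithmically more links. Two questions remain: how much can an efficient algorithm secure, and how much does greedy selection secure?

Both questions have been studied for cascade models. For independent cascades on directed graphs, $1-1/e$ is optimal by a reduction from maximum coverage [9,10]. That reduction does not carry over to a random walk, which forgets where it came from. For the linear threshold model, which is also governed by a walk, APX-hardness is proved in [11,12]. On undirected graphs, greedy selection beats $1-1/e$ by some constant for independent cascades [13], but not for linear thresholds [14].

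This paper answers each question for a natural class of FJ networks. The contributions are as follows.

- For democratic networks, which may be directed and have heterogeneous stubbornness, an algorithm attains an explicit curve $\Gamma$ up to a feedback factor $1-\beta$ (Theorem 1). It runs in polynomial time when the stubbornness is at least inverse polynomial.
- No point of this curve can be improved unless P = NP, even for arbitrarily weak feedback, when the link weight is close to one (Theorem 2). The proof uses the Unique Games Theorem [15,16].
- For symmetric weights and homogeneous stubbornness, the greedy bound $1-e^{-t/K}$ improves to $\sin^2(\min\{\sqrt{t/K},\pi/2\})$ (Theorem 3). No condition on feedback or link weight is needed.
- This bound is asymptotically attained for every ratio $t/K$ below $\pi^2/4$ (Theorem 4).

Section 2 formulates the problem. Sections 3 and 4 treat democratic and symmetric networks, and Section 5 evaluates the bounds. The proofs are in the Appendix.

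**Notation.** The all-ones vector is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise. The submatrix of $G$ with rows in $S$ and columns in $T$ is $G_{ST}$.

## 2 Preliminaries and problem formulation

### 2.1 FJ model

Agents in $V=[n]$ update their opinions by
$$\mathbf x(t+1)=(I-\Theta)W\mathbf x(t)+\Theta\mathbf x(0),$$
where $W$ is stochastic and $\Theta=\mathrm{diag}(\theta_i)$. The following is assumed throughout.

**Assumption 1.** $W$ is irreducible, and $0<\theta_i<1$ for all $i$.

The opinions converge to $P\mathbf x(0)$, where $P=(I-(I-\Theta)W)^{-1}\Theta$. The social power of agent $i$ is the average of the $i$th column of $P$.

### 2.2 Problem formulation

A link of weight $u_i\in[0,1]$ makes agent $i$ place weight $u_i$ on the influencer and multiply its other weights by $1-u_i$. The influencer's coefficients $\mathbf p$ in the final opinions solve
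$$\mathbf p=(I-\Theta)\big[(I-\mathrm{diag}(\mathbf u))W\mathbf p+\mathbf u\big].\tag{1}$$
Call $F(\mathbf u)=\mathbf 1^\top\mathbf p/n$ her *share*. Fix a link weight $\omega\in(0,1]$, and write $F(S)$ when $\mathbf u$ equals $\omega$ on $S$ and $0$ elsewhere. Her social power in [1] is $\mathrm{sp}_0(S)=(1+nF(S))/(n+1)$.

**Problem** [1]. Maximize $F(S)$ subject to $|S|\le K$. The optimal value is denoted by $F_K^*$.

Equation (1) has a random-walk interpretation. Let $X_0$ be uniform on $V$, and let $X_0,X_1,\dots$ follow $W$. At step $j$ the walk stops with probability $\theta_{X_j}$. Otherwise it is *exposed* at $X_j$ and moves on. An exposure at $i$ captures the walk with probability $u_i$. If $T$ is the number of exposures, then
$$F(\mathbf u)=\mathbb E\Big[1-\prod_{j<T}(1-u_{X_j})\Big].\tag{2}$$

**Definition 1 (Feedback).** The feedback $\beta$ is the maximum over $i$ of the probability that a walk exposed at $i$ is later exposed at $i$ again.

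For example, $\beta\le\max_{ij}W_{ij}/\theta_{\min}$, where $\theta_{\min}=\min_i\theta_i$.

## 3 Results for democratic networks

**Assumption 2.** Without the influencer, every agent has social power $1/n$.

Following [3], such a network is called democratic. Rearranging $\mathbf 1^\top P=\mathbf 1^\top$ shows that Assumption 2 is equivalent to
$$\boldsymbol\pi^\top W=\boldsymbol\pi^\top,\qquad \pi_i=(1-\theta_i)/\theta_i.\tag{3}$$
It holds for doubly stochastic $W$ with homogeneous stubbornness. It also holds for the usual normalization $\theta_i=1/(1+\deg i)$ on any undirected or weight-balanced graph.

### 3.1 Algorithm design

For $w\in[0,1]$, define
$$c(w)=\int_0^1w^s\,ds=\frac{w-1}{\ln w},\qquad \Gamma(c(w))=\frac{e-1}{e-w}\,c(w).$$

**Lemma 1.** The function $\Gamma:[0,1]\to[0,1]$ is increasing and convex, with $\Gamma(0)=0$ and $\Gamma(1)=1$. Its slopes at the endpoints are $\Gamma'(0)=1-1/e$ and $\Gamma'(1)=(e+1)/(e-1)$.

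Consider the standard concave relaxation of coverage [17],
$$L(\mathbf u)=\mathbb E\min\Big\{1,\sum_{j<T}u_{X_j}\Big\}\ \ge\ F(\mathbf u).$$
In general one only has $F\ge(1-1/e)L$. Equal social power makes the walk stationary, which gives more.

**Lemma 2.** Under Assumption 2, $F(\mathbf u)\ge\Gamma(L(\mathbf u))$ for every $\mathbf u\in[0,1]^n$.

**Algorithm 1.**

1. Maximize $L(\omega\mathbf y)$ over $\mathbf y\in[0,1]^n$ with $\mathbf 1^\top\mathbf y\le K$, by stochastic supergradient ascent on sampled walks.
2. Round $\mathbf y$ to a set $S$ by randomized pipage rounding [18].

**Theorem 1.** Let Assumption 2 hold and let $\varepsilon>0$. In expected time polynomial in the input size, $1/\theta_{\min}$ and $1/\varepsilon$, Algorithm 1 returns a set $S$ with $|S|\le K$ and
$$\mathbb E F(S)\ge(1-\beta)\,\Gamma(F_K^*)-\varepsilon .$$

### 3.2 Optimality of the curve

**Theorem 2.** Fix $c\in(0,1)$, $0<\varepsilon<(c-\Gamma(c))/2$ and a rational $\omega\in[1-\varepsilon/2,1]$. For democratic networks with $\beta\le\varepsilon$ and $1/\theta_{\min}=O(n)$, it is NP-hard to distinguish
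$$F_K^*\ge c-\varepsilon\qquad\text{from}\qquad F_K^*\le\Gamma(c)+\varepsilon .$$

The proofs are in Appendices A and B. Letting $c\to0$ and $c\to1$ gives the following.

**Corollary 1.** Consider democratic networks, with $\omega$ part of the input. Unless P = NP, no deterministic polynomial-time algorithm approximates the share $F$ within a constant factor above $1-1/e$. Nor does any approximate the lost share $1-F$ within a constant factor below $(e+1)/(e-1)\approx2.164$. Algorithm 1 achieves
$$\mathbb E[1-F(S)]\le\frac{e+1}{e-1}(1-F_K^*)+\beta+\varepsilon .$$

**Remark 1.** The factor $1-\beta$ arises only in rounding. It disappears if the influencer may split her total weight $K\omega$ among more than $K$ links.

## 4 Results for symmetric networks

**Assumption 3.** $W=W^\top$, and $\theta_i=\theta$ for all $i$.

This class contains all the ring graphs of [1]. Let $S_t$ be the set chosen in $t$ steps by the greedy algorithm of [1], with ties broken arbitrarily. The analysis starts from an electrical description of the share.

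**Lemma 3.** Under Assumption 3, put $G=(I-(1-\theta)W)^{-1}+\frac{1-\omega}{\omega}I$. Then $M=G^{-1}$ is positive definite, with nonpositive off-diagonal entries and positive row sums. Moreover,
$$F(S)=\frac{1-\theta}{n\theta}\,\mathrm{Cap}(S),\qquad \mathrm{Cap}(S):=\mathbf 1^\top G_{SS}^{-1}\mathbf 1 .$$

**Theorem 3.** Under Assumption 3, for all $t,K\in[n]$,
$$F(S_t)\ \ge\ \sin^2\!\Big(\min\Big\{\sqrt{t/K},\ \frac\pi2\Big\}\Big)\,F_K^* .$$
The same inequality therefore holds for $\mathrm{sp}_0$.

**Corollary 2.** Under Assumption 3, any social power attainable with $K$ links is reached by greedy selection with at most $\lceil\pi^2K/4\rceil$ links.

By [1, Lemma 3], the same holds for any attainable expected absorption time. The next theorem shows that neither $\sin^21$ nor $\pi^2/4$ can be improved.

**Theorem 4.** Fix $\omega\in(0,1]$ and $\tau\in(0,\pi^2/4)$, and let $t/K\to\tau$ as $K\to\infty$. There are networks satisfying Assumption 3, with $\theta$ depending on $K$, on which $F(S_t)/F_K^*\to\sin^2\sqrt\tau$ for every tie-breaking rule. The same limit holds for $\mathrm{sp}_0$.

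The proofs are in Appendices C and D.

**Remark 2.** Greedy maximization of $\mathrm{Cap}$ is forward regression [19]. Nonnegativity of conditional covariances is the known source of submodularity for such objectives [20]. The additional step here is to charge the loss in each optimal agent's marginal gain to the overlaps among the optimal agents. Theorem 3 uses only the properties of $M$ listed in Lemma 3.

## 5 Numerical examples

**Example 1.** For democratic networks with $\beta\to0$, the table compares the share guaranteed by submodularity with that of Theorem 1.

| Optimal share $c$ | 0.391 | 0.721 | 0.896 | 0.990 |
|---|---|---|---|---|
| $(1-1/e)c$ | 0.247 | 0.456 | 0.567 | 0.626 |
| $\Gamma(c)$ | 0.257 | 0.559 | 0.803 | 0.979 |

**Example 2.** For symmetric networks, the table compares the classical greedy ratio with that of Theorem 3.

| $t/K$ | 1/2 | 1 | 2 | $\pi^2/4$ |
|---|---|---|---|---|
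| $1-e^{-t/K}$ | 0.393 | 0.632 | 0.865 | 0.915 |
| $\sin^2\sqrt{t/K}$ | 0.422 | 0.708 | 0.976 | 1 |

## 6 Conclusion

For democratic networks with weak feedback, at least inverse-polynomial stubbornness and link weight near one, the share that can be secured efficiently is given by $\Gamma$. For symmetric networks with homogeneous stubbornness, the worst case of greedy selection is given by $\sin^2\sqrt{t/K}$ until that value reaches one. This paper does not decide whether the factor $1-\beta$ can be removed from Theorem 1. It also does not determine the best polynomial-time ratio on symmetric networks.

## Appendix A. Proofs for Subsection 3.1

**Proof of Lemma 1.** The function $c(w)$ is increasing and concave, so its inverse $w(c)$ is increasing and convex. Hence $(e-1)/(e-w(c))$ is positive, increasing and convex, and its product with $c$ is increasing and convex. The slopes follow from $w(0)=0$, $w(1)=1$ and $w'(1)=2$. ∎

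**Proof of Lemma 2.** Assume $\mathbf u\ne\mathbf 0$. Let $\xi$ be uniform on $[0,1)$ and independent of the walk. Mark step $j$ if the interval
$$\Big(\xi+\sum_{i<j}u_{X_i},\ \ \xi+\sum_{i\le j}u_{X_i}\Big]$$
contains an integer. Let $N$ count the marked steps $j<T$. Given the walk and $T$, the number $N$ is the floor or ceiling of $\sum_{j<T}u_{X_j}$ and has that sum as its mean. By (2) and Jensen's inequality,
$$L(\mathbf u)=\mathbb P(N\ge1),\qquad F(\mathbf u)\ge\mathbb E[1-e^{-N}].\tag{4}$$

Let $\Pi=\sum_i\pi_i$. Let $\bar{\mathbb E}$ refer to the two-sided stationary chain with marginal $\boldsymbol\pi/\Pi$, which exists by (3). Its marks are jointly stationary with it, since the phase modulo one stays uniform and independent of the chain. Let $\tau_m$ be the $m$th marked step in $\{0,1,\dots\}$. As $1-\theta_i=\pi_i\theta_i$,
$$\mathbb P(N\ge m)=\frac\Pi n\,\bar{\mathbb E}\Big[\theta_{X_0}\prod_{j=1}^{\tau_m}(1-\theta_{X_j})\Big].$$

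Let $\rho$ be the probability that step $0$ is marked, and let $\mathbb E^0$ condition on this event. Split the path into blocks, each ending at a mark, with block 1 ending at step $0$. Let $w_i\in(0,1)$ be the product of $1-\theta_{X_j}$ over block $i$. Under $\mathbb E^0$, the sequence $(w_i)$ is stationary.

Shift $\tau_1$ to the origin and sum over the starting position within block 1. That sum telescopes to $1-w_1$. With $\kappa=\Pi\rho/n$, we obtain
$$\mathbb P(N\ge m)=\kappa\,\mathbb E^0[(1-w_1)w_2\cdots w_m].$$
Summing, and using stationarity and the AM–GM inequality, gives
$$\mathbb E\min\{N,m\}=\kappa\,\mathbb E^0[1-w_1\cdots w_m]\ge\kappa\,\mathbb E^0[1-w_1^m].$$
Now $1-e^{-N}=\sum_{m\ge1}(1-e^{-1})^2e^{1-m}\min\{N,m\}$. Thus (4) yields
$$L(\mathbf u)=\kappa\,\mathbb E^0[1-w_1],\qquad F(\mathbf u)\ge\kappa\,\mathbb E^0\Big[\frac{(e-1)(1-w_1)}{e-w_1}\Big].$$

Define the measure $\nu(dw)=\kappa\ln(1/w)\,\mathbb P^0(w_1\in dw)$. By Kac's formula, its total mass is $\frac1n\sum_i\pi_i\ln(1+1/\pi_i)\le1$. The last display says that $L(\mathbf u)=\int c\,d\nu$ and $F(\mathbf u)\ge\int\Gamma(c)\,d\nu$. Jensen's inequality and $\Gamma(0)=0$ finish the proof. ∎

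**Proof of Theorem 1.** One sampled walk gives an unbiased supergradient of norm at most $T$, and $\mathbb ET^2\le2/\theta_{\min}^2$. The domain has diameter at most $\sqrt n$. Averaged projected ascent [21] therefore gives $\mathbb EL(\omega\mathbf y)\ge F_K^*-\varepsilon/3$ after $O(n/(\varepsilon\theta_{\min})^2)$ steps. Put $\mathbf u=\omega\mathbf y$. By Lemmas 1 and 2, $\mathbb EF(\mathbf u)\ge\Gamma(F_K^*)-\varepsilon$.

Fix $\mathbf u$, and let $r_i$ be the probability that the walk reaches its first exposure at $i$ uncaptured. Capture at a first exposure has probability $F_1=\sum_ir_iu_i$. Capture at a repeated exposure has probability at most $F_1\sum_{m\ge1}\beta^m$. Hence $F_1\ge(1-\beta)F(\mathbf u)$.

Let $S'$ contain each $i$ independently with probability $y_i$. With links to $S'$, first exposures capture the walk independently with probabilities $u_i$. So $\mathbb EF(S')\ge F_1$. For a submodular function, randomized pipage rounding returns $S$ with $|S|\le K$ and $\mathbb EF(S)\ge\mathbb EF(S')$ [18]. Submodularity of $F$ is [1, Proposition 2], and it extends to $\omega=1$ by continuity. ∎

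## Appendix B. Proofs for Subsection 3.2

A *course with budget $K$* is a finite Markov chain with an entry law and an exit, in which each state is visited $1/K$ times per run in expectation. Empty runs are allowed. Any $K$ states therefore receive one visit in total on average.

**Proposition 1.** For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases for a course with budget $K$.

1. Some set of $K$ states is visited with probability at least $1-\varepsilon$.
2. Every set of at most $K$ states is avoided with probability at least $1/e-\varepsilon$.

This holds even if $K\ge1/\varepsilon$ and every state has return probability at most $\varepsilon$.

The proof uses long codes and influence decoding as in [22]. A cyclic test for directed graphs appears in [23]. Two external results are needed.

*Unique Games Theorem* (conjectured in [15], proved in [16]). For every $\eta\in(0,1/2)$ there is an alphabet $\Lambda$, with $|\Lambda|\ge2$, for which the following is NP-hard. Given a simple bipartite graph with a permutation constraint on each edge, distinguish whether some labeling satisfies a fraction $1-\eta$ of the edges, or none satisfies more than a fraction $\eta$.

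*Hypercontractivity* [24, Chapter 10]. On a power of $\mathbb Z_k$ with uniform measure, let $T_\varrho$ keep each coordinate with probability $\varrho$ and resample it otherwise. If $q>2$ and $\varrho\le(q-1)^{-1/2}k^{1/q-1/2}$, then $\|T_\varrho f\|_q\le\|f\|_2$.

**Proof of Proposition 1.** The constants are chosen in the order $k,\alpha,\delta_0,J,\zeta,m,\eta$.

*Construction.* Replace each vertex of the game by as many copies as its degree, and let $U$ be the set of copies. From a copy, move to a uniform copy of a uniform neighbor. This defines a symmetric stochastic matrix $A$ on $U$ with zero diagonal, whose moves inherit the permutations. The value of the game is unchanged, as one sees by keeping a random copy of each vertex.

Let $\mathcal I=\Lambda^m$ and $\Omega=U^m\times\mathbb Z_k^{\mathcal I}$. A point $z=(a,x)\in\Omega$ lists the positions of $m$ walkers and the values of one clock for each $i\in\mathcal I$. Consider the following continuous-time process.

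- Each walker jumps according to $A$ at rate one. When walker $j$ jumps, the clocks are reindexed by applying the permutation of that move to the $j$th coordinate of $\mathcal I$.
- Each clock ticks at rate one, taking $z$ to $z+e_i$.

Write the generator as $\mathcal L=\mathcal A+\mathcal N$, for walkers and clocks respectively, and put $P_s=e^{s\mathcal L}$. The uniform measure on $\Omega$ is stationary. Expectations and norms of functions on $\Omega$ refer to it.

A run starts from the uniform measure and passes through $k$ levels. Each level lasts an independent exponential time of mean one. Record every tick as a triple $(j,z,i)$, consisting of the level, the state before the tick and the clock.

The recorded triples form a Markov chain, and each triple is visited $1/|\Omega|$ times in expectation. This is a course with $K=|\Omega|$. It has polynomial size, and its rational transition probabilities are obtained by solving linear systems.

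Let $b(s)<1$ be the largest atom of a Poisson variable of mean $s>0$ reduced modulo $k$. The return probability of any triple is at most $\int_0^\infty e^{-s}b(s)^{|\mathcal I|}ds$. For large $m$, this is at most $\varepsilon$, and $K\ge1/\varepsilon$.

*Case 1.* Suppose a labeling satisfies a fraction $1-\eta$ of the constraints, and let $i(a)\in\mathcal I$ list the labels of the walkers. Select all triples $(j,(a,x),i(a))$ with $x_{i(a)}=0$. There are $K$ of them.

Follow the clock that initially has index $i(a)$. Except with probability $mk\eta$, no walker uses a violated constraint, and this clock has index $i(a)$ for the current $a$ at all times. Its number of ticks $N$ has mean $k$ and variance $2k$. Its initial value is uniform and independent of $N$, so it ticks from $0$ with probability
$$\mathbb E\min\{1,N/k\}\ge1-\sqrt{2/k}.$$
This gives case 1 for large $k$ and small $\eta$.

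*Case 2.* Suppose the game has value at most $\eta$.

The operator $\mathcal A$ is self-adjoint and negative semidefinite. The operator $\mathcal N$ is a convolution that is invariant under permutations of the clocks, so $\mathcal N$ and $\mathcal N^*$ commute with $\mathcal A$. Hence $\mathcal A$ and $\mathcal N$ have a common orthonormal eigenbasis, and $\mathcal L$ is normal.

Each eigenvalue of $\mathcal N$ is a sum of terms $\chi-1$ with $\chi^k=1$. Consequently, every eigenvalue $\lambda=\lambda_{\mathcal A}+\lambda_{\mathcal N}$ of $\mathcal L$ satisfies
$$|\lambda|\le-k\,\mathrm{Re}\,\lambda.\tag{5}$$
Let $\hat f$ denote coefficients in this basis, and define
$$\|f\|_H^2=\sum|\lambda||\hat f|^2,\qquad D_if(z)=f(z+e_i)-f(z),$$
$$Q(f)(z)=\sum_{z'\ne z}\mathcal L(z,z')\,(f(z')-f(z))^2 .$$
For real $f$ and $g$, we have $|\langle f,\mathcal Lg\rangle|\le\|f\|_H\|g\|_H$ and
$$\|f\|_H^2\le-k\langle f,\mathcal Lf\rangle=\tfrac k2\,\mathbb EQ(f).\tag{6}$$

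*Step 1. If $v:\Omega\to[0,1]$ and $0<s\le1$, then $Q(P_sv)\le1/(2s)$ pointwise.*

This is a reverse Poincaré inequality (compare [25]), and it is the reason for using many slow walkers. Fix $z$ and name the clocks by their initial indices. Different walkers permute different coordinates of $\mathcal I$. The state at time $s$ is therefore a function of independent objects: each walker's list of jumps and each clock's number of ticks.

Let $Y$ be the value of $v$ at that state. For an object $o$, put $Y_o=\mathbb E[Y\mid o]-\mathbb EY$, and let $N_o$ be its number of jumps or ticks.

Starting after a jump of walker $j$ to $b$ amounts to prefixing that jump to its list $o$. This multiplies the law of the list by
$$Z_b=\frac{N_o\,\mathbf 1\{\text{first jump goes to }b\}}{sA_{a_jb}}.$$
The resulting change in $P_sv$ is $\mathbb E[Y_oZ_b]$. The variables $\sqrt{A_{a_jb}}\,Z_b$ have disjoint supports and second moment $(1+s)/s\le2/s$. By Bessel's inequality, this walker contributes at most $(2/s)\mathbb EY_o^2$ to $Q(P_sv)(z)$.

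The same bound holds for a clock, with density $N_o/s$. Independence gives $\sum_o\mathbb EY_o^2\le\mathrm{Var}\,Y\le1/4$, which proves the claim.

*Step 2. For each $\delta\in(0,1]$ there is $q>2$ with the following property. Given $\zeta>0$, if $m$ is large and $\eta$ is small, then every $v:\Omega\to[0,1]$ satisfies*
$$\Big(\sum_i\mathbb E|D_iP_\delta v|^q\Big)^{1/q}\le\zeta.\tag{7}$$

Put $f=P_{\delta/2}v$ and $\iota_i(a)=\|D_if(a,\cdot)\|_2\le1$. Step 1 gives $\sum_i\iota_i(a)^2\le1/\delta$.

The one-clock kernel of $e^{\delta\mathcal N/2}$ has full support. It is therefore the composition of $T_\varrho$ with a convolution by a probability measure, for some $\varrho<1$. Choose $q>2$ for which hypercontractivity applies. By Jensen's inequality, $e^{\delta\mathcal A/2}$ does not increase $\sum_i\mathbb E|D_i\cdot|^q$. Hence
$$\sum_i\mathbb E|D_iP_\delta v|^q\le\mathbb E_a\sum_i\iota_i(a)^q.\tag{8}$$

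Let $a\to a'$ be one jump of a uniform walker from a uniform $a$, with reindexing $\sigma$. Apply the reverse triangle inequality to $D_if(a,\cdot)$ and the reindexed function $D_{\sigma(i)}f(a',\cdot)$. Expanding in the eigenbasis gives
$$\mathbb E\sum_i\big(\iota_i(a)-\iota_{\sigma(i)}(a')\big)^2\le\frac4m\sum|\lambda_{\mathcal A}|\,|\mathrm{Re}\,\lambda_{\mathcal N}|\,e^{\delta\,\mathrm{Re}\,\lambda}|\hat v|^2\le\frac1{m\delta^2}.$$

Fix $\tau>0$, and let $p$ be the fraction of $a$ with $\max_i\iota_i(a)\ge2\tau$. Label each $a$ independently as follows. With probability $1/2$, use a maximizing index. Otherwise use a uniform element of $\{i:\iota_i(a)\ge\tau\}$, or any index if this set is empty. The set has at most $1/(\delta\tau^2)$ elements.

By Markov's inequality, the labels of $a$ and $a'$ correspond under $\sigma$ with probability at least
$$\frac{\delta\tau^2}4\Big(p-\frac1{m\delta^2\tau^2}\Big).$$
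Fixing the moving walker and the positions of all other walkers turns these labels into a labeling of $U$. The displayed quantity is thus at most $\eta$. So the right side of (8) is at most
$$\frac1\delta\Big((2\tau)^{q-2}+\frac1{m\delta^2\tau^2}+\frac{4\eta}{\delta\tau^2}\Big).$$
Choosing $\tau$, then $m$, then $\eta$ proves (7).

*Step 3. Avoidance probabilities and a choice of scale.*

Let $u_j(z,i)$ be the indicator of a set of at most $K$ triples. Put $n_j=\sum_i\mathbb Eu_j(\cdot,i)$, so that $\sum_jn_j\le1$. Let $v_j(z)$ be the probability of avoiding the set from state $z$ in level $j$, and let $v_{k+1}=1$. The backward equation is
$$v_j-v_{j+1}=\mathcal Lv_j-\kappa_j,\qquad\kappa_j(z)=\sum_iu_j(z,i)\,v_j(z+e_i)\ge0.\tag{9}$$
Taking the inner product with $v_j$ gives $-\langle v_j,\mathcal Lv_j\rangle\le1$. Also $\mathcal Lv_j\ge-1$ pointwise. Using (6) and $|1-e^{s\lambda}|^2\le2s|\lambda|$, we get
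$$\|v_j\|_H^2\le k,\qquad\|v_j-P_sv_j\|_2^2\le2ks,\qquad v_j\le P_sv_j+s.\tag{10}$$

Let $\alpha=\varepsilon/2$ and $\delta_0\le\alpha$, and put $\delta_{r+1}=\delta_r^3$. By (5),
$$\sum_r|e^{\delta_{r+1}\lambda}-e^{\delta_r\lambda}|\le\int_0^\infty|\lambda|e^{s\,\mathrm{Re}\,\lambda}ds\le k.$$
Hence some $\delta\in\{\delta_0,\dots,\delta_{J-1}\}$ satisfies
$$\sum_{j=1}^k\|(P_{\delta^3}-P_\delta)v_j\|_H^2\le k^4/J.\tag{11}$$
We take $m$ and $\eta$ so that (7) holds for all $J$ possible values of $\delta$.

*Step 4. A logarithmic estimate.*

Put $h_j=P_\delta v_j+\alpha$ and $\psi=1/h_j$. Below, $C$ denotes constants that depend only on $k$ and $\alpha$. By concavity of the logarithm, (9) and (10),
$$\mathbb E[\ln h_j-\ln h_{j+1}]\ge\langle\psi,h_j-h_{j+1}\rangle\ge\langle\psi,\mathcal Lv_j\rangle-\langle\psi,\kappa_j\rangle-C\sqrt\delta .$$

To bound $\langle\psi,\mathcal Lv_j\rangle$, split
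$$v_j=P_\delta v_j+(P_{\delta^3}-P_\delta)v_j+(I-P_{\delta^3})v_j .$$

- The first part contributes $\mathbb E[\mathcal Lh_j/h_j]\ge\mathbb E[\mathcal L\ln h_j]=0$.
- Since $Q(\psi)\le\alpha^{-4}Q(h_j)$ and $-\langle h_j,\mathcal Lh_j\rangle\le1$, inequality (6) gives $\|\psi\|_H\le C$. By (11), the second part contributes at least $-C/\sqrt J$.
- Pointwise, $|\mathcal L\psi|\le\alpha^{-2}|\mathcal Lh_j|+\alpha^{-3}Q(h_j)$. By (5), $\|\mathcal Lh_j\|_2\le k/\delta$. Step 1 and normality then give $\|\mathcal L^*\psi\|_2=\|\mathcal L\psi\|_2\le C/\delta$. By (10), the third part contributes at least $-C\sqrt\delta$.

Next, $v_j\le h_j$ by (10). Hölder's inequality, $n_j\le1$ and (7) give
$$\langle\psi,\kappa_j\rangle\le\sum_i\mathbb E\big[u_j(\cdot,i)\,(1+|D_ih_j|/\alpha)\big]\le n_j+\zeta/\alpha .$$

Sum over the levels, and use $h_{k+1}\ge1$ and Jensen's inequality. This gives
$$\ln(\mathbb Ev_1+\alpha)\ge\mathbb E\ln h_1\ge-1-C\big(\sqrt{\delta_0}+J^{-1/2}+\zeta\big).$$
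For suitable $\delta_0$, $J$ and $\zeta$, it follows that $\mathbb Ev_1\ge1/e-\varepsilon$. ∎

**Proof of Theorem 2.** Let $c=c(w)$, and choose a rational $\ell>0$ close to $\ln(1/w)$. Take a course with $n_c$ states from Proposition 1, with a sufficiently small error $\varepsilon'$.

Add $D$ layers of $B$ agents each. From each layer but the last, the walk moves to a uniform agent of the next layer. From the last layer it makes one run of the course, and then moves to a uniform agent of the first layer. This defines an irreducible $W$.

Put $\pi_i=D/\ell$ on the layers and $\pi_i=BD/(\ell K)$ on the course. These numbers are proportional to the expected visits per tour, so they are stationary. Set $\theta_i=1/(1+\pi_i)$. By (3) the network is democratic, and $1/\theta_{\min}=O(n)$.

First let $\omega=1$, and let $|S|\le K$. The walk starts in the course with probability $n_c/n$. By Assumption 2, it stops there with the same probability. It is exposed at a layer agent of $S$ with probability at most $K/(\ell B)$. A polynomially large $B$ makes all three probabilities at most $\varepsilon'$.

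Put $w_D=(1+\ell/D)^{-D}$. A walk started in the layers reaches the course with probability
$$\frac1D\sum_{j=1}^D(1+\ell/D)^{-j}=\frac{1-w_D}\ell .$$
After each run, it reaches the course again with probability $w_D$. If one run visits $S$ with probability $p$, then
$$F(S)=\frac{1-w_D}\ell\cdot\frac p{1-(1-p)w_D}+O(\varepsilon').$$
The main term increases with $p$. As $D\to\infty$ and $\ell\to\ln(1/w)$, it tends to $c$ at $p=1$ and to $\Gamma(c)$ at $p=1-1/e$. Suitable constants $\ell$, $D$ and $\varepsilon'$ therefore give the two cases of the theorem with error $\varepsilon/2$.

Changing the link weight from $1$ to $\omega$ multiplies each $F(S)$ by a number in $[\omega,1]$, which costs at most another $\varepsilon/2$. Finally,
$$\beta\le\varepsilon'+\frac{\max\{1/B,\,1/K\}}{1-w_D}\le\varepsilon$$
for small $\varepsilon'$ and large $B$. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 3

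**Proof of Lemma 3.** Put $M_0=I-(1-\theta)W$, $\kappa=(1-\omega)/\omega$ and $\mathbf m=M_0\mathbf p$. Equation (1) says that $m_i=0$ off $S$ and $p_i+\kappa m_i=1-\theta$ on $S$. Thus $G_{SS}\mathbf m_S=(1-\theta)\mathbf 1$. Since $\mathbf 1^\top\mathbf p=\mathbf 1^\top\mathbf m/\theta$, the formula for $F$ follows.

The matrix $G$ is positive definite, and $G\mathbf 1=(1/\theta+\kappa)\mathbf 1$, so $M$ has positive row sums. If $\kappa=0$, then $M=M_0$. Otherwise $M=\kappa^{-1}(I-(I+\kappa M_0)^{-1})$, and $(I+\kappa M_0)^{-1}\ge0$. In both cases the off-diagonal entries are nonpositive. ∎

The next lemma follows one optimal agent through the greedy steps.

**Lemma 4.** Let $0<a\le\pi/2$ and $b_1\ge\dots\ge b_t=b>0$, and put $\eta_k=\sqrt{b_k^2-b^2}$. Suppose that nonnegative numbers satisfy $R_k\le b_kN_k$ for $k\le t$, and
$$R_{k+1}=R_k-b_ky_k,\qquad N_{k+1}^2=N_k^2-y_k^2\qquad(k<t).$$
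Then there are $\tilde y_k\in[0,y_k]$ such that
$$2R_1\sin a-N_1^2\le a^2b^2+\sum_{k<t}(2\eta_k\tilde y_k-\tilde y_k^2).$$

**Proof.** If $R_1\le bN_1$, take all $\tilde y_k=0$. Otherwise follow the arcs
$$(R,N)=\Big(R_k-b_ky,\ \sqrt{N_k^2-y^2}\Big),\qquad0\le y\le y_k,$$
in order, and stop when $R=bN$ for the first time. This happens because $R_t\le bN_t$. Let $\tilde y_k$ be the amount of arc $k$ that is used. Before the stop, $R>bN$ and $R\le b_k(N_k-y)$, so $N>0$.

Consider the potential
$$Z(R,N)=\max_{0\le\phi\le a}\big[R\sin\phi+(a-\phi)\,bN\big].$$
Before the stop, its unique maximizer is $\phi=\min\{a,\arccos(bN/R)\}$. In particular $R\cos\phi\ge bN$. Along arc $k$,
$$-\frac{dZ}{dy}=b_k\sin\phi+(a-\phi)\frac{by}N.\tag{12}$$

Put $X=b_k\cos\phi/b$. The two inequalities for $R$ give $N_k-y\ge N/X$. Since $N^2=(N_k-y)(N_k+y)$, also $N_k+y\le XN$. Subtracting gives
$$\frac{2by}N\le b\Big(X-\frac1X\Big)=\frac{\eta_k^2-b_k^2\sin^2\phi}{b_k\cos\phi}.$$
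In particular $\eta_k\ge b_k\sin\phi$. Since $\eta_k\le b_k$,
$$\frac{by}N\le(\eta_k-b_k\sin\phi)\,\frac{1+\sin\phi}{2\cos\phi}.$$
With $\chi=(\pi/2-\phi)/2$, we have
$$(a-\phi)\,\frac{1+\sin\phi}{2\cos\phi}\le\chi\cot\chi\le1.$$
Therefore (12) is at most $\eta_k$.

Initially $Z\ge R_1\sin a$. At the stop, $Z=abN_*$, where $N_*^2=N_1^2-\sum_k\tilde y_k^2$. Integrating gives
$$2R_1\sin a\le2abN_*+2\sum_k\eta_k\tilde y_k\le a^2b^2+N_*^2+2\sum_k\eta_k\tilde y_k .\qquad∎$$

**Proof of Theorem 3.** For $S\subseteq V$, put
$$G^S=G-G_{VS}G_{SS}^{-1}G_{SV},\qquad\mathbf v^S=G^SM\mathbf 1=\mathbf 1-G_{VS}G_{SS}^{-1}\mathbf 1 .$$
The matrix $G^S$ is $(M_{S^cS^c})^{-1}$ padded with zeros. By Lemma 3 it is nonnegative, and $v_i^S>0$ for $i\notin S$. Block inversion gives
$$\mathrm{Cap}(S\cup\{i\})-\mathrm{Cap}(S)=(v_i^S)^2/G_{ii}^S.\tag{13}$$

Suppose greedy step $k$ selects $i_k$ and gains $b_k^2$ in capacity, with $b_k>0$. Let $\mathbf l_k\ge0$ be column $i_k$ of $G^{S_{k-1}}$, divided by the square root of its diagonal entry. Then
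$$G^{S_k}=G^{S_{k-1}}-\mathbf l_k\mathbf l_k^\top,\qquad\mathbf v^{S_k}=\mathbf v^{S_{k-1}}-b_k\mathbf l_k .$$
The $b_k$ are nonincreasing by submodularity. Define $b$ and $\eta_k$ as in Lemma 4.

Let $O$ be optimal, let $a=\min\{\sqrt{t/K},\pi/2\}$, and put $\boldsymbol\mu=(\sin a)\,G_{OO}^{-1}\mathbf 1$. This vector is nonnegative, because with $\mathbf r=M\mathbf 1$,
$$G_{OO}^{-1}\mathbf 1=\mathbf r_O-M_{OO^c}(M_{O^cO^c})^{-1}\mathbf r_{O^c}\ge0 .$$
For $o\in O$, set
$$R_{ok}=\mu_o\,v_o^{S_{k-1}},\qquad N_{ok}=\mu_o\sqrt{G_{oo}^{S_{k-1}}},\qquad y_{ok}=\mu_o[\mathbf l_k]_o .$$
The greedy rule and (13) give $R_{ok}\le b_kN_{ok}$, and both sides vanish if $o\in S_{k-1}$. So Lemma 4 applies to every $o$.

With $Y=\sum_o\tilde y_{ok}$,
$$\sum_o(2\eta_k\tilde y_{ok}-\tilde y_{ok}^2)=2\eta_kY-Y^2+\sum_{o\ne o'}\tilde y_{ok}\tilde y_{o'k}\le\eta_k^2+\sum_{o\ne o'}y_{ok}y_{o'k}.$$
Moreover, $\sum_ky_{ok}y_{o'k}\le\mu_o\mu_{o'}G_{oo'}$, because $G^{S_t}\ge0$. Summing Lemma 4 over $O$ now gives
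$$2(\sin a)\,\mathbf 1^\top\boldsymbol\mu-\boldsymbol\mu^\top G_{OO}\boldsymbol\mu\le Ka^2b^2+\sum_{k\le t}\eta_k^2=\mathrm{Cap}(S_t)-(t-Ka^2)b^2 .$$
The left side equals $(\sin^2a)\,\mathrm{Cap}(O)$, and $Ka^2\le t$. ∎

## Appendix D. Proof of Theorem 4

*Step 1. An electrical network.* Put $\gamma=1/\sqrt{Kt}$, and define
$$\epsilon_k=\gamma\tan((t+1-k)\gamma)\quad(k\le t),\qquad z_k=\prod_{j<k}(1-\epsilon_j),\qquad h_k=\frac1K+\sum_{j=k}^t\epsilon_j^2 .$$
For large $K$, every $\epsilon_k$ lies in $(0,1)$. Comparing the sum with the integral of $\tan^2$ gives
$$h_k>1/K+\epsilon_k-(t+1-k)\gamma^2\ge\epsilon_k .$$
Consequently, both of the following numbers are positive:
$$p_k=\frac1{h_{k+1}}-\frac1{h_k},\qquad q_k=\frac{z_k}{h_k}-\frac{z_{k+1}}{h_{k+1}}=\frac{z_k\epsilon_k(h_k-\epsilon_k)}{h_kh_{k+1}} .$$

Take a set $O$ of $K$ nodes, together with $t$ hubs. Join hub $k$ to each node of $O$ with conductance $(p_k+q_k)/K$, and to the ground with conductance $q_k(p_k+q_k)/p_k$. Join each node of $O$ to the ground with conductance $z_{t+1}$. Let $M$ be the grounded Laplacian, and define $\mathrm{Cap}$ from $G=M^{-1}$. By telescoping, $M_{oo}=1$ for $o\in O$.

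*Step 2. The greedy choices.* Let $S$ consist of the first $k-1$ hubs. Eliminating the other hubs gives
$$G^S_{OO}=I+(h_k-1/K)\mathbf 1\mathbf 1^\top,\qquad\mathbf v^S_O=z_k\mathbf 1 .$$
By (13), each node of $O$ gains strictly less than $z_k^2$. Hub $j\ge k$ gains
$$z_k^2\,\frac{(q_j/z_k+p_j)^2}{p_j+p_j^2h_k}.$$
The fraction equals one when $k=j$. It is smaller when $k<j$, since then $z_k>z_j$ and $h_k>h_j$. So greedy selection takes the hubs in order, with no ties, and obtains $\sum_{k\le t}z_k^2$. On the other hand,
$$\mathrm{Cap}(O)=Kz_{t+1}+\sum_kq_k=1/h_1 .$$

Let $a=\sqrt\tau$. Riemann sums give $z_k-\cos a/\cos((t+1-k)\gamma)\to0$, uniformly in $k$. They also give
$$\gamma\sum_{k\le t}z_k^2\to\sin a\cos a,\qquad h_1/\gamma\to\tan a .$$
The ratio of the two capacities therefore tends to $\sin^2a$.

*Step 3. Realization as an FJ network.* Perturb the ground conductances slightly to rational values, preserving the strict greedy choices. Scale $M$ so that they become large integers $r_i$.

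Replace node $i$ by a clique of $r_i$ agents with edge weight $B$. Place each original edge between two representatives of the corresponding cliques. Let $L_B$ be the resulting Laplacian, and put $W=I-\theta L_B/(1-\theta)$. For small $\theta$, this matrix is symmetric, stochastic and irreducible.

By Lemma 3, as $\theta\to0$,
$$nF(S)\to\min\{\mathbf f^\top(I+L_B)\mathbf f:\ \mathbf f=1\text{ on }S\}.$$
As $B\to\infty$, this minimum tends to the capacity of the set of cliques met by $S$. For large $B$ and then small $\theta$, greedy selection therefore takes one agent from each hub clique in order.

Hence $\limsup F(S_t)/F_K^*\le\sin^2\sqrt\tau$, and Theorem 3 supplies the matching lower bound. The scaling makes $nF_K^*$ as large as desired, so the same limit holds for $\mathrm{sp}_0$. ∎
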